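\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\begin{document}
\title{{\bf The Controllability Theorem of Fuzzy Discrete Event Systems: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{0.95\textwidth}

{\bf Abstract:} Qiu's controllability theorem [7] concerns a fuzzy discrete event system (DES) modeled by a max-min or max-product automaton, and a fuzzy sublanguage of its behavior that contains the empty string with degree 1. It states that some admissible supervisor produces the prefix-closure of this sublanguage if and only if the fuzzy controllability condition holds. In this paper, (i) we prove both directions at once, with no candidate supervisor to construct and verify, by observing that the degrees attainable in one controlled step form an interval; (ii) from the same proof we read off all the supervisors that solve the problem, and we deduce the nonblocking controllability theorem; (iii) we show that the argument still applies when the supervisor acts through a continuous t-norm in place of the minimum.

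\medskip
{\bf Index Terms:} Controllability, fuzzy automata, fuzzy discrete event systems, supervisory control.

\end{minipage}
\end{center}

\section*{I. Introduction}

A discrete event system (DES) generates strings of events, and a supervisor restricts these strings by disabling events. Since some events cannot be disabled, not every desired behavior can be obtained. The controllability theorem of Ramadge and Wonham [8] (see also [2]) says exactly which behaviors can.

In the fuzzy DESs of Lin and Ying [6], each string is possible to a degree in $[0,1]$. Qiu [7] allowed events to be uncontrollable and enabled to such degrees as well, and established the corresponding controllability theorem [7, Theorem 1]. For sufficiency, he defined a supervisor by a formula with two branches and verified it by induction, proving two opposite inequalities in each branch. Necessity was a separate computation. Independently, Cao and Ying [1] treated max-min automata in which each event is either controllable or uncontrollable, also by verifying a supervisor with two branches.

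The simplest earlier proof that we know of is due to Deng and Qiu [3, Theorem 1]. It is written for bi-fuzzy DESs, and it applies equally to the systems of [7]. It enables an event to the larger of two degrees: that of the event being uncontrollable, and that of the extended string being a prefix of a legal one. This is the fuzzy form of the textbook supervisor [2]. After checking admissibility, Deng and Qiu bound the controlled language from above by the distributive law and from below by a second estimate, and then prove necessity by a third computation.

Our aim is to replace the construction and these three computations by a single observation. We substitute the {\it desired} language into the recursion that defines the controlled language. The recursion then falls apart into independent equations $\min\{a,x\}=b$, each with its own unknown $x$ confined to an interval $[u,1]$. Such an equation is solvable exactly when
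\[
\min\{a,u\}\leq b\leq a.
\]
The right inequality turns out to be automatic, and the left one is the fuzzy controllability condition.

The theorem is Qiu's, and the scalar tools are old. The equation $\min\{a,x\}=b$ is the smallest instance of the fuzzy relation equations of Sanchez [9], and the link between solvability of such equations and continuity is standard in fuzzy logic [4]. Solving equations for the control values also occurs in probabilistic supervisory control [5]. Our contribution is the shorter proof that results from this point of view.

Section II gives the model. Section III contains the proof, a comparison with the earlier ones, the description of all supervisors, and the nonblocking theorem. Section IV identifies the property of the minimum on which the proof rests, and Section V concludes. No proof below depends on a cited result.

\section*{II. Automaton and Language Models of Fuzzy DESs}

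We use the definitions of [7], omitting the tildes that mark fuzzy objects there. Let $\mathcal{F}(X)$ be the set of functions from $X$ to $[0,1]$. For $A,B\in\mathcal{F}(X)$, the inclusion $A\subseteq B$ means $A\leq B$ pointwise, and $A\cap B$ is the pointwise minimum.

In a {\it fuzzy finite automaton} $G=(Q,\Sigma,\delta,q_0,Q_m)$, the states in $Q$ are row vectors in $[0,1]^n$, and the events in $\Sigma$ are $n\times n$ matrices with entries in $[0,1]$. The initial state is $q_0$, the set of marked states is $Q_m\subseteq Q$, and $\delta(q,\sigma)=q*\sigma$. Here $*$ is one of the two matrix products
\[
(A*B)_{ij}=\max_l\min\{A_{il},B_{lj}\}
\qquad\text{or}\qquad
(A*B)_{ij}=\max_l A_{il}B_{lj},
\]
and $G$ is accordingly called a {\it max-min} or a {\it max-product} automaton.

Let $\Sigma^*$ be the set of finite strings of events, with empty string $\epsilon$. Write $q_0*s$ for the state reached from $q_0$ by the string $s$. The {\it generated} and {\it marked} languages of $G$ are
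\[
\mathcal{L}_G(s)=\max_i\,(q_0*s)_i,
\qquad
\mathcal{L}_{G,m}(s)=\sup_{q\in Q_m}(q_0*s)*q^T.
\]
For $x,y\in[0,1]$, neither $\min\{x,y\}$ nor $xy$ exceeds $x$. Thus multiplying a state by an event or by a column $q^T$ cannot raise its largest entry, and for all $s,t\in\Sigma^*$,
\begin{equation}
\mathcal{L}_G(st)\leq\mathcal{L}_G(s),
\qquad
\mathcal{L}_{G,m}(s)\leq\mathcal{L}_G(s).
\tag{1}
\end{equation}
The {\it prefix-closure} of $K\in\mathcal{F}(\Sigma^*)$ is given by $pr(K)(s)=\sup_{t\in\Sigma^*}K(st)$.

\section*{III. Controllability of Fuzzy DESs}

\subsection*{{\it A. The Controllability Theorem}}

Let $\Sigma_{uc}\in\mathcal{F}(\Sigma)$ give the degree to which each event is uncontrollable. A {\it supervisor} is any function $S:\Sigma^*\to\mathcal{F}(\Sigma)$, where $S(s)(\sigma)$ is the degree to which $\sigma$ is enabled after $s$. It is {\it admissible} if, for all $s\in\Sigma^*$ and $\sigma\in\Sigma$,
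\begin{equation}
\min\{\Sigma_{uc}(\sigma),\mathcal{L}_G(s\sigma)\}\leq S(s)(\sigma).
\tag{2}
\end{equation}
The language generated by the controlled system $S/G$ is defined by the recursion
\begin{equation}
\mathcal{L}_{S/G}(\epsilon)=1,\quad
\mathcal{L}_{S/G}(s\sigma)=\min\{\mathcal{L}_{S/G}(s),\mathcal{L}_G(s\sigma),S(s)(\sigma)\}.
\tag{3}
\end{equation}

{\it Theorem 1 (Qiu).} Let $G$ be a max-min or max-product automaton, let $\Sigma_{uc}\in\mathcal{F}(\Sigma)$, and let $K\in\mathcal{F}(\Sigma^*)$ satisfy $K\subseteq\mathcal{L}_G$ and $K(\epsilon)=1$. An admissible supervisor $S$ with $\mathcal{L}_{S/G}=pr(K)$ exists if and only if the {\it fuzzy controllability condition}
\begin{equation}
\min\{pr(K)(s),\Sigma_{uc}(\sigma),\mathcal{L}_G(s\sigma)\}\leq pr(K)(s\sigma)
\tag{4}
\end{equation}
holds for all $s\in\Sigma^*$ and $\sigma\in\Sigma$.

\medskip
Intuitively, the left side of Eq.~(4) is the degree that $s\sigma$ retains under the strictest admissible control, once $s$ has its desired degree. Relaxing the control gradually yields every larger degree that $s$ and the plant allow.

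\medskip
{\it Proof of Theorem 1:} Write $P=pr(K)$, and for each pair $(s,\sigma)$ put
\begin{equation}
a=\min\{P(s),\mathcal{L}_G(s\sigma)\},
\qquad
u=\min\{\Sigma_{uc}(\sigma),\mathcal{L}_G(s\sigma)\}.
\tag{5}
\end{equation}
The recursion (3) has only one solution, and $P(\epsilon)=1$. Hence $\mathcal{L}_{S/G}=P$ if and only if
\begin{equation}
\min\{a,S(s)(\sigma)\}=P(s\sigma)\qquad\text{for all } s,\sigma.
\tag{6}
\end{equation}
Each unknown $S(s)(\sigma)$ occurs in just one of these equations, and admissibility says exactly that it lies in $[u,1]$. The continuous nondecreasing map $x\mapsto\min\{a,x\}$ takes $[u,1]$ onto $[\min\{a,u\},a]$. So the required supervisor exists if and only if
\begin{equation}
\min\{a,u\}\leq P(s\sigma)\leq a\qquad\text{for all } s,\sigma.
\tag{7}
\end{equation}
The left inequality is Eq.~(4). The right one always holds: for every $t\in\Sigma^*$ we have $K(s\sigma t)\leq P(s)$ by the definition of $P$, and $K(s\sigma t)\leq\mathcal{L}_G(s\sigma t)\leq\mathcal{L}_G(s\sigma)$ by $K\subseteq\mathcal{L}_G$ and Eq.~(1). $\Box$

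\medskip
{\it Remark 1.} This proof shares two things with those of [7] and [3]. One is the bound $P(s\sigma)\leq a$. The other is induction on the length of strings, which remains here only as the uniqueness of the function defined by Eq.~(3). The other steps of the earlier proofs are listed in TABLE I. All of them are replaced by the one sentence that computes the image of $[u,1]$.

\begin{center}
{\footnotesize TABLE I. Steps of the earlier proofs that are no longer needed.}

\smallskip
{\footnotesize
\begin{tabular}{|l|l|l|}
\hline
Step & Qiu [7] & Deng and Qiu [3]\\
\hline
Proposing a supervisor & formula with two branches & maximum of two degrees\\
Checking its admissibility & by inspection & by inspection\\
Proving $\mathcal{L}_{S/G}\subseteq P$ & two cases & distributive law and Eq.~(4)\\
Proving $P\subseteq\mathcal{L}_{S/G}$ & two cases & second estimate\\
Proving necessity & separate computation & separate computation\\
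\hline
\end{tabular}}
\end{center}

\subsection*{{\it B. Realization of All Supervisors and an Example}}

Although the proof names no supervisor, Eq.~(6) exhibits all of them.

\medskip
{\it Corollary 1.} Assume the hypotheses of Theorem 1 and Eq.~(4). For each pair $(s,\sigma)$, let $a,u$ be as in Eq.~(5) and let $b=pr(K)(s\sigma)$. A supervisor $S$ is admissible and satisfies $\mathcal{L}_{S/G}=pr(K)$ if and only if, for every pair,
\[
S(s)(\sigma)=b\ \text{ when } b<a,
\qquad
S(s)(\sigma)\geq\max\{u,b\}\ \text{ when } b=a.
\]

{\it Proof:} We solve $\min\{a,x\}=b$ for $x\in[u,1]$. If $b<a$, the equation means $x=b$, and Eq.~(7) gives $u\leq b$. If $b=a$, the equation means $x\geq b$. $\Box$

\medskip
{\it Remark 2.} The least solution, $\max\{u,b\}$, is the supervisor of [7]. The supervisor of [3] is the solution $\max\{\Sigma_{uc}(\sigma),b\}$. When $\Sigma_{uc}$ takes only the values 0 and 1, the family in Corollary 1 is the one given by Cao and Ying [1, Remark 1].

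\medskip
{\it Example 1.} Take the max-product automaton with $q_0=[1]$ and the single event $\sigma=[0.8]$, so that $\mathcal{L}_G(\sigma^k)=0.8^k$. Let $K(\epsilon)=1$ and $K(\sigma^k)=\min\{0.6,0.8^k\}$ for $k\geq1$. Then $pr(K)=K$. For $s\neq\epsilon$ we have $b=a$, so only the first step needs attention, and there $a=0.8$ and $b=0.6$.

If $\Sigma_{uc}(\sigma)=0.5$, the attainable degrees at this step form the interval $[0.5,0.8]$, which contains $b$. We may enable $\sigma$ to degree $0.6$ at first and fully afterwards. If $\Sigma_{uc}(\sigma)=0.7$, the interval is $[0.7,0.8]$, and no admissible supervisor produces $K$.

\subsection*{{\it C. The Nonblocking Controllability Theorem}}

The language marked by $S/G$ is $\mathcal{L}_{S/G,m}=\mathcal{L}_{S/G}\cap\mathcal{L}_{G,m}$, and $S$ is {\it nonblocking} if $pr(\mathcal{L}_{S/G,m})=\mathcal{L}_{S/G}$. The following is [7, Theorem 2], without the additional hypothesis $pr(K)\subseteq\mathcal{L}_{G,m}$ made there.

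\medskip
{\it Theorem 2.} Let $G$ be a max-min or max-product automaton, let $\Sigma_{uc}\in\mathcal{F}(\Sigma)$, and let $K\subseteq\mathcal{L}_{G,m}$ satisfy $K(\epsilon)=1$. An admissible nonblocking supervisor $S$ with
\[
\mathcal{L}_{S/G,m}=K\qquad\text{and}\qquad\mathcal{L}_{S/G}=pr(K)
\]
exists if and only if $K=pr(K)\cap\mathcal{L}_{G,m}$ and Eq.~(4) holds for all $s$ and $\sigma$.

\medskip
{\it Proof:} By Eq.~(1), $K\subseteq\mathcal{L}_G$. So by Theorem 1, an admissible $S$ with $\mathcal{L}_{S/G}=pr(K)$ exists exactly when Eq.~(4) holds. Every such $S$ has $\mathcal{L}_{S/G,m}=pr(K)\cap\mathcal{L}_{G,m}$, so it marks $K$ exactly when this intersection equals $K$. In that case $pr(\mathcal{L}_{S/G,m})=pr(K)=\mathcal{L}_{S/G}$, and $S$ is nonblocking. $\Box$

\section*{IV. Controllability under Other Control Operations}

The proof of Theorem 1 used continuity in place of a formula for the supervisor. We now show that continuity is exactly what a criterion of this form requires.

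Let $T:[0,1]^2\to[0,1]$ be nondecreasing in its second argument, with $T(c,0)=0$ and $T(c,1)=c$ for all $c$. Every t-norm has these properties. Keep the admissibility condition (2), and let the supervisor act through $T$:
\[
\mathcal{L}^T_{S/G}(\epsilon)=1,\quad
\mathcal{L}^T_{S/G}(s\sigma)=T\bigl(\min\{\mathcal{L}^T_{S/G}(s),\mathcal{L}_G(s\sigma)\},\,S(s)(\sigma)\bigr).
\]
For $T=\min$ this is Eq.~(3).

\medskip
{\it Proposition 1.} For such a $T$, the following are equivalent.

(i) $T$ is continuous in its second argument.

(ii) For all $G$, $\Sigma_{uc}$ and $K$ as in Theorem 1, an admissible supervisor with $\mathcal{L}^T_{S/G}=pr(K)$ exists if and only if $T(a,u)\leq pr(K)(s\sigma)$ for all $s$ and $\sigma$, where $a,u$ are given by Eq.~(5).

\medskip
{\it Proof:} Assume (i). In the proof of Theorem 1, Eq.~(6) becomes $T(a,S(s)(\sigma))=P(s\sigma)$, and $x\mapsto T(a,x)$ takes $[u,1]$ onto $[T(a,u),a]$. Since $P(s\sigma)\leq a$ always holds, (ii) follows.

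Assume (ii), and let $0\leq b\leq c\leq1$. Take $q_0=[1]$, a single event $\sigma=[c]$, and $\Sigma_{uc}(\sigma)=0$. Let $K(\epsilon)=1$, $K(\sigma)=b$, and $K=0$ elsewhere. Then $K\subseteq\mathcal{L}_G$, and the criterion in (ii) holds because $u=0$ for every pair. The resulting supervisor satisfies $T(c,S(\epsilon)(\sigma))=b$. Thus the nondecreasing function $T(c,\cdot)$ maps $[0,1]$ onto $[0,c]$. It has no jump, so it is continuous. $\Box$

\medskip
{\it Remark 3.} The supervisors of [7] and [3] do not carry over to this setting. Let $T$ be the product, and take $c=1/2$ and $b=1/4$ in the system just used. Both formulas enable $\sigma$ initially to degree $1/4$, which gives $\mathcal{L}^T_{S/G}(\sigma)=1/8$ instead of $1/4$.

\section*{V. Concluding Remarks}

We have (i) proved Qiu's controllability theorem, for both max-min and max-product automata, by computing the image of one interval; (ii) obtained from the proof all the supervisors that solve the problem, and deduced the nonblocking theorem; and (iii) shown that, among the control operations of Section IV, the analogous criterion is valid precisely for those continuous in the control value.

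The argument has two limits. It is stated for degrees in $[0,1]$, whereas the proof in [3] also covers bi-fuzzy degrees. It also uses full observation, which is what gives each equation in Eq.~(6) its own unknown. Under partial observation, strings that look alike share an unknown, and the solution sets of their equations must be intersected.

\end{document}
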